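\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clv}{\mathcal{V}}
\newcommand{\clf}{\mathcal{F}}
\newcommand{\clg}{\mathcal{G}}
\newcommand{\cle}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ex}{ex}
\allowdisplaybreaks

\title{Splitting at Nearly Quadratic Cost in Every Dimension for Rare Events of Reflecting Brownian Motions with $\mathcal M$-Matrix Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
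\maketitle

\begin{abstract}
We consider a stable semimartingale reflecting Brownian motion (SRBM) in $\RR^d_+$ whose reflection matrix is a nonsingular $\mathcal M$-matrix and whose covariance is nonsingular. The rare event is that, from a fixed starting point, the sum of the coordinates reaches $n$ before the process enters a small neighborhood of the origin. We construct a splitting algorithm that estimates its probability with relative root mean square error $\varepsilon$, discretization bias included, in $n^2\varepsilon^{-4}\log^{C}(n/\varepsilon)$ expected operations for all large $n$. The constant $C$ depends on the model, but the power of $n$ is two in every dimension. For $d\ge3$, the bound of Leder, Liu and Wang allows the work to grow exponentially in $n$. We also bound the relative bias of the Euler scheme at a fixed starting point, which they left open.
\end{abstract}

\tableofcontents

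\section{Introduction}

The buffer contents of a heavily loaded queueing network move like a diffusion that is kept in an orthant. The standard model for this motion is the SRBM of Harrison and Reiman \cite{HR}. When the network is stable, a large build-up is exponentially unlikely, and its probability is seldom available in closed form.

The decay rates of such probabilities are values of a variational problem (VP). Avram, Dai and Hasenbein \cite{ADH} solved the VP in the quadrant. Dupuis and Ramanan \cite{DR} gave a time-reversed representation, and El Kharroubi et al.\ \cite{EK} described the optimal motion along one face. Liang and Hasenbein \cite{LH} found an example in the octant in which the optimal path is a spiral. Puhalskii \cite{Pu} studies optimal trajectories for the related generalized Jackson networks.

The two main simulation methods are importance sampling and splitting. Both are usually designed from a subsolution of the VP; see Dupuis, Sezer and Wang \cite{DSW} and Dean and Dupuis \cite{DD}. Polynomial work bounds are known for Jackson networks, whose stationary law and time reversal are explicit. There, Blanchet, Leder and Shi \cite{BLS} bound the work of splitting by $O(n^{2\beta+1})$, where $\beta$ is the number of bottlenecks, and Blanchet \cite{Bl} gives a linear-time algorithm. A general SRBM has no such formulas.

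The closest work is that of Leder, Liu and Wang \cite{LLW}. They show that the overflow probability of an SRBM is $e^{-\gamma n+o(n)}$. For $d\ge3$, with $\mathcal M$-matrix reflection and negative drift, they construct a subsolution $\bar T$ and a splitting estimator whose relative second moment is $\exp\{n(\gamma-\bar T(0))+o(n)\}$. This beats standard Monte Carlo, but they obtain $\bar T(0)=\gamma$ only for $d=2$. They also ask for a bound on the relative discretization bias at a fixed starting point. We know of no published improvement of these results.

We prove that, for every stable SRBM with $\mathcal M$-matrix reflection, splitting attains a given relative error with work $n^2$ times a power of $\log n$ (Theorem \ref{th:main}). The optimal path need not be unique or nondegenerate. Up to the logarithms, this work is of order $\log^2p_n$, the order familiar from ideal multilevel splitting \cite{GHSZ}. We also answer the question on the bias (Theorem \ref{th:bias}).

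The algorithm uses a polylogarithmic number of importance functions at once. We show that every nearly optimal control is close to a step function with boundedly many steps and values in a fixed finite set. Almost all overflow paths therefore fall into polylogarithmically many types. By stretching the paths of one type, we compare the overflow probabilities from starting points that may be far apart. The resulting ratio is given by a linear program of fixed size.

The resampling scheme is a variant of the weighted ensemble method of Huber and Kim \cite{HK}, and its martingale analysis follows \cite{Ar,WAS}. The rule for combining importance functions is in the spirit of sensitivity sampling \cite{LS}. Hodgson, Johansen and Pollock \cite{HJP} treat discretization bias in splitting by a different route, based on exact simulation.

Section \ref{sec:PF} sets up the problem. Section \ref{sec:LD} states quantitative large deviation bounds, and Section \ref{sec:VP} describes the nearly optimal paths. Section \ref{sec:split} contains the algorithm and the main theorem. Section \ref{sec:disc} discusses its limitations, and Section \ref{sec:proofs} contains the proofs.

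We write $[d]=\{1,\dots,d\}$, $|x|$ for the Euclidean norm and $\|x\|=\sum_i|x_i|$. For a positive definite matrix $G$, let $\langle x,y\rangle_G=\langle x,Gy\rangle$, with norm $|x|_G$. Vector inequalities are coordinatewise. For $U,V\subset[d]$, $x_U$ is a subvector, $R_{UV}$ is a submatrix, and $R_{\cdot U}$ consists of the columns in $U$. The indicator vector of $U$ is $\one_U$, and $\one=\one_{[d]}$. Finally, $\TV_J$ and $\osc_J$ denote the essential variation and oscillation on an interval $J$.

\section{Problem formulation}\label{sec:PF}

Let $X$ be a driftless Brownian motion in $\RR^d$ with nonsingular covariance $\Sigma$. Put $D=\Sigma^{-1}$ and $S(t)=\theta t+X(t)$. The following assumption is in force throughout.

\begin{assumption}\label{as}
The reflection matrix $R$ is a nonsingular $\mathcal M$-matrix, and $R^{-1}\theta<0$.
\end{assumption}

This is weaker than Assumption 4.2 of \cite{LLW}, which requires $\theta<0$. Rescaling the columns, we take $R=\mathrm{Id}-Q$, where $Q\ge0$ has zero diagonal and spectral radius less than one. Principal submatrices and Schur complements of $R$ are nonsingular $\mathcal M$-matrices, so they have nonnegative inverses.

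Let $\psi$ be a c\`adl\`ag path with $\psi(0)\ge0$. The Skorokhod problem has a unique solution $(\phi,\eta)$. Here $\phi=\psi+R\eta\ge0$, the regulator $\eta$ is nondecreasing with $\eta(0)=0$, and $\int\phi_i\,d\eta_i=0$ for each $i$. We write $\phi=\Gamma\psi$ and use three known properties; see \cite{HR}, \cite[Chapter 14]{Wh} and \cite{KW,Ra}.
\begin{itemize}
\item[(S1)] The map $\psi\mapsto(\phi,\eta)$ is Lipschitz in the supremum norm, with a constant that depends only on $R$.
\item[(S2)] $\eta$ is the least nonnegative nondecreasing function with $\psi+R\eta\ge0$.
\item[(S3)] If $\psi'-\psi$ is nonnegative and nondecreasing, then $\phi'\ge\phi$ and $\eta-\eta'$ is nondecreasing.
\end{itemize}
For $x\in\RR^d$, let $y(x)$ be the least $y\ge0$ with $x+Ry\ge0$, and put $\pi(x)=x+Ry(x)$. Then $y_i(x)\pi_i(x)=0$, and both maps are linear on each of $2^d$ convex cones. For $x\ge0$, the function $t\mapsto y(x+tb)$ is convex, nonnegative and zero at $t=0$, so it is nondecreasing. Hence
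\begin{equation}\label{lin}
\psi(t)=x+tb\quad\Longrightarrow\quad \phi(t)=\pi(x+tb),\qquad \eta(t)=y(x+tb).
\end{equation}

The SRBM started at $x$ is $Z=\Gamma(x+S)$. For a step $\Delta$ with $1/\Delta\in\mathbb N$, the Euler chain on the grid $\Delta\mathbb N_0$ is
\[
Z^\Delta(t+\Delta)=\pi\big(Z^\Delta(t)+S(t+\Delta)-S(t)\big).
\]
It is the image under $\Gamma$ of the step interpolation of $x+S$, as in \cite{LLW}. By \eqref{lin}, the polygonal interpolation gives the same values on the grid.

Fix $\epsilon\in(0,1)$ and $z\in\RR^d_+$ with $\|z\|>\epsilon$. Let
\[
A=\{x\in\RR^d_+:\|x\|\le\epsilon\},\qquad B=\{x\in\RR^d_+:\|x\|\ge n\}.
\]
The probability of interest is $p_n=\PP_z(Z\text{ enters }B\text{ before }A)$, which is $p_n(z/n)$ in the notation of \cite{LLW}. Its analogue for $Z^\Delta$ is $p_n^\Delta$.

The letters $c,C,n_0$ denote positive constants that depend only on $(d,\theta,\Sigma,R,z,\epsilon)$. They may change from line to line. We always assume $n\ge n_0$, and we put
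\begin{equation}\label{scales}
L=\log(n/\Delta),\qquad \Lambda=\lceil L^{d+2}\rceil,\qquad T=n\Lambda .
\end{equation}
Thus $\Lambda/L^{d+1}$ can be taken larger than any given constant.

\section{Large deviation bounds for the rare events}\label{sec:LD}

Let $\Phi(b)=\frac12|b-\theta|_D^2$, and define
\begin{equation}\label{vp}
I(x)=\inf\Big\{\int_0^t\Phi(\dot\psi):\ t>0,\ \psi(0)=0,\ \Gamma\psi(t)=x\Big\},\qquad \gamma=\min_{\|x\|=1}I(x).
\end{equation}
The function $I$ is homogeneous of degree one on $\RR^d_+$. Appending a straight segment to a path shows that it is Lipschitz. Under Assumption \ref{as}, the error $o(n)$ in \cite[Theorem 3.1]{LLW} can be made polylogarithmic.

\begin{theorem}\label{th:LD}
Under Assumption \ref{as}, for $n\ge n_0$ and $1/\Delta\in\mathbb N$,
\[
-CL\le \log p_n^\Delta+\gamma n\le CL^{d+1},\qquad -C\log n\le\log p_n+\gamma n\le C\log^{d+1}n .
\]
\end{theorem}

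\section{Variational problems}\label{sec:VP}

We need to describe all nearly optimal paths. To do so we perturb the running cost, so we begin with a bound that is uniform over a class of costs. Call $\Psi:\RR^d\to\RR$ \emph{$\mu$-regular} if $\Psi-|\cdot|^2/(2\mu)$ and $\mu|\cdot|^2/2-\Psi$ are convex. Such a function is continuously differentiable, and its Legendre transform is also $\mu$-regular.

\begin{lemma}\label{lem:pieces}
There is $N_0=N_0(R,\mu)$ with the following property. Let $\Psi$ be $\mu$-regular, and let $\psi$ minimize $\int_0^{t_*}\Psi(\dot\psi)$ for given $t_*$, $\psi(0)$ and $\Gamma\psi(t_*)$. Then $(\psi,\phi,\eta)$ is piecewise linear with at most $N_0$ pieces.
\end{lemma}

Fix $\mu$ such that $\Phi$ is $(\mu/2)$-regular, and fix the corresponding $N_0$. For a sequence $\mathbf K=(K_1,\dots,K_{N_0})$ of subsets of $[d]$, let $\mathcal C_{\mathbf K}$ be the cone of tuples $(x_j,y_j)_{1\le j\le N_0}$ of vectors in $\RR^d_+$ such that, with $x_0=0$,
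\[
x_{j-1}\text{ and }x_j\text{ vanish on }K_j,\qquad y_j\text{ vanishes off }K_j .
\]
Put $q_j=x_j-x_{j-1}-Ry_j$, and let $\mathcal W=\{w:\langle\theta,w\rangle+\frac12|w|_\Sigma^2\le0\}$.

\begin{lemma}\label{lem:dual}
The value $\gamma$ is attained by a piecewise linear path of finite duration. For each $\mathbf K$ there are $w_1^{\mathbf K},\dots,w^{\mathbf K}_{N_0}\in\mathcal W$ such that
\begin{equation}\label{cert}
\sum_j\langle w_j^{\mathbf K},q_j\rangle\ge\gamma\|x_{N_0}\|\qquad\text{on }\mathcal C_{\mathbf K}.
\end{equation}
\end{lemma}

Let $\clv$ be the finite set consisting of $\theta$ and all the drifts $\theta+\Sigma w_j^{\mathbf K}$. It is obtained from finitely many finite-dimensional convex programs, none of which involves $n$. For a path on $[0,t_*]$ with $\psi(0)\ge0$ and $\dot\psi\in L^2$, define the excess cost
\[
\ex(\psi)=I(\psi(0))+\int_0^{t_*}\Phi(\dot\psi)-\gamma\|\Gamma\psi(t_*)\|\ \ge0 .
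\]

\begin{theorem}\label{th:stab}
Under Assumption \ref{as} there are constants $M,C$ with the following property. For every such $\psi$ there is a step function $\beta:[0,t_*]\to\clv$, with at most $M$ steps, for which
\[
\int_0^{t_*}|\dot\psi-\beta|_D^2\le C\ex(\psi).
\]
If $\psi$ is polygonal, the jumps of $\beta$ can be placed at vertices of $\psi$.
\end{theorem}

\section{Splitting algorithms for SRBMs}\label{sec:split}

\subsection{Discrete approximation}

\begin{theorem}\label{th:bias}
Under Assumption \ref{as}, if $n\ge n_0$, $1/\Delta\in\mathbb N$ and $\Delta\log^5(n/\Delta)\le c$, then
\[
\left|\frac{p_n^\Delta}{p_n}-1\right|\le C\Delta^{1/2}\log^{5/2}(n/\Delta).
\]
\end{theorem}

Display (5.3) of \cite{LLW} asks for the bound $O(n\Delta^\nu)$ when $\nu\in(0,1/2)$ and $n\Delta^\nu\to0$. In that range Theorem \ref{th:bias} gives $O(\Delta^\nu)$, without the factor $n$.

\subsection{Importance functions}

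A \emph{regime} is a pair $(b,U)$ with $b\in\clv$, $U\subset[d]$ and $-R_{UU}^{-1}b_U>0$. The set $U$ may be empty. Put
\[
P_Ux=x-R_{\cdot U}R_{UU}^{-1}x_U,\qquad a=P_Ub,\qquad w=D(b-\theta).
\]
Thus $a$ is the velocity of the fluid with input $b$ when the coordinates in $U$ are held at zero. In particular $a_U=0$.

Let $\delta=\Lambda^{-18}$. The points $\pm((1+\delta)^k-1)$, $k\ge0$, cut the line into closed intervals, which we call \emph{cells}. A cell that contains $\xi$ has length at most $\delta(1+|\xi|)$. When we speak of \emph{the} cell of a number, a common endpoint is assigned to the cell on its right.

A \emph{type} $\kappa$ consists of an integer $1\le r\le(d+1)M$, regimes $(b_j,U_j)$ for $1\le j\le r$, and a cell meeting $[-T,T]$ for each scalar component of
\begin{equation}\label{coords}
x_0,\dots,x_r\in\RR^d,\qquad \ell_1,\dots,\ell_r\in\RR,\qquad \rho_j=x_j-x_{j-1}-a_j\ell_j,\qquad \langle\one,x_r\rangle-n .
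\end{equation}
One should think of the $x_j$ as turning points, the $\ell_j$ as durations, and the $\rho_j$ as residuals from the fluid motion. Let $\Pi_\kappa$ be the polytope of those $\mathbf s=(x_0,\dots,x_r,\ell_1,\dots,\ell_r)$ for which the quantities \eqref{coords} lie in their cells. Define
\begin{equation}\label{fk}
\begin{aligned}
\lambda_\kappa(\mathbf s)&=\sum_{j:\,U_j\ne[d]}\big(\Phi(b_j)\ell_j+\langle w_j,\rho_j\rangle\big),\\
f_\kappa(x)&=\exp\big(-\min\{\lambda_\kappa(\mathbf s):\mathbf s\in\Pi_\kappa,\ x_0=x\}\big),
\end{aligned}
\end{equation}
with $f_\kappa(x)=0$ if the linear program is infeasible.

If $n>\Lambda^{20}$, let $\clf$ consist of all the $f_\kappa$ and the constant function $1$. If $n\le\Lambda^{20}$, let $\clf$ consist of $1$ and the indicators of the unit lattice cubes that meet $\RR^d_+\setminus B$. In both cases $\clf$ has at most $\Lambda^C$ members, and each can be evaluated in $C$ operations.

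\subsection{The particle splitting method}

Fix $N\ge1$ and start with one particle of weight one at $z$. At each time $k=0,1,\dots,T-1$, let $(x_i,m_i)$ be the positions and weights of the live particles, and proceed as follows.
\begin{itemize}
\item With the convention $0/0=0$, compute
\[
\nu_i=N\sum_{f\in\clf}\frac{m_if(x_i)}{\sum_l m_lf(x_l)} .
\]
\item Independently for each $i$, replace particle $i$ by $\lfloor\nu_i\rfloor$ or $\lfloor\nu_i\rfloor+1$ copies, so that the mean number of copies is $\nu_i$. Give each copy the weight $m_i/\nu_i$.
\item Run the copies independently as Euler chains for one unit of time. A particle stops when it enters $A\cup B$.
\end{itemize}
After time $T$, run the remaining particles until they stop. The output $s_n$ is the total weight of the particles that stop in $B$.

\subsection{Estimation of rare event probabilities}

We charge unit cost for arithmetic operations, comparisons, elementary functions, and uniform or Gaussian draws. The set $\clv$ and the constants are fixed with the model, independently of $n$ and of the accuracy.

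\begin{theorem}\label{th:main}
Under Assumption \ref{as} there are constants $C_1,C,n_0$, depending only on $(d,\theta,\Sigma,R,z,\epsilon)$, with the following property. For $n\ge n_0$ and $\varepsilon\in(0,1)$, take
\[
1/\Delta=\lceil\varepsilon^{-2}\log^6(n/\varepsilon)\rceil,\qquad N=\lceil n\Lambda^{C_1}\varepsilon^{-2}\rceil .
\]
Let $\hat p_n$ be the median of $2\lceil C_1\log(2/\varepsilon)\rceil+1$ independent copies of $s_n$. Then $\EE s_n=p_n^\Delta$ and
\[
\EE\big[(\hat p_n/p_n-1)^2\big]\le\varepsilon^2 .
\]
The expected work to compute $\hat p_n$ is at most $n^2\varepsilon^{-4}\log^C(n/\varepsilon)$.
\end{theorem}

\section{Discussion}\label{sec:disc}

Theorem \ref{th:main} covers every model for which \cite{LLW} constructs a subsolution in three or more dimensions. It controls both the sampling error and the bias.

The result concerns asymptotic complexity. The power of the logarithm depends on the model and is very large, and we make no claim about performance at moderate $n$. We do not prove that the powers of $n$ and $\varepsilon$ are optimal. The proofs use (S2) and (S3), so they do not cover other reflection matrices, some of which \cite{LLW} treats when $d=2$.

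\section{Proofs}\label{sec:proofs}

The proof of Theorem \ref{th:LD} uses Lemma \ref{lem:dual} and Theorem \ref{th:bias}. Their proofs do not depend on it.

\subsection{Basic estimates}

In this subsection $Z$ is either the SRBM or the Euler chain. Let $\sigma$ and $\tau$ be its entrance times to $A$ and to $A\cup B$. Put
\[
h(x)=\PP_x(Z(\tau)\in B),\qquad p=h(z),\qquad \bar h=h+p .
\]
Extend $h$ and $\bar h$ to $\RR^d$ by composing with the positive part.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[\rm(i)] $\PP_x(\sigma>t)\le Ce^{C\|x\|-ct}$.
\item[\rm(ii)] For every stopping time $\zeta$, $\EE_x[h(Z(\zeta));\zeta<\sigma]\le h(x)$. The same holds for $\bar h$.
\item[\rm(iii)] $\bar h(y)\le Ce^{C\|y-x\|}\bar h(x)$ for all $x,y$. If $\|z\|\le\|x\|\le n$, then $h(x)\ge e^{-C(1+n-\|x\|)}$. In particular $p\ge e^{-Cn}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{lin}, the fluid path $\pi(x+\theta t)$ reaches zero at time
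\[
V(x)=\max_i\,(R^{-1}x)_i/|(R^{-1}\theta)_i|
\]
and stays there. For an integer $t_0$, (S1) gives $V(Z(t_0))\le(V(x)-t_0)^++C\xi$, where $\xi=\sup_{t\le t_0}\|X(t)\|$. If $V(x)\le t_0$, then also $\|Z(t_0)\|\le C\xi$. Choose $t_0$ with $C\EE\xi<t_0$. For small $\lambda>0$, both $\EE e^{\lambda(C\xi-t_0)}$ and $\EE[e^{\lambda C\xi};C\xi>\epsilon]$ are less than one. Hence $\EE_x[e^{\lambda V(Z(t_0))};\sigma>t_0]\le(1-c)e^{\lambda V(x)}$. Now iterate.

(ii) A path that avoids $A$ up to $\zeta$, and after that enters $B$ before $A$, enters $B$ before $A$.

(iii) By (S3), $h$ is nondecreasing. Let $\|x\|\ge\|z\|$. If $S(t)$ stays close enough to $2t\one$ on $[0,1]$, then (S1) shows that $Z$ avoids $A$ and that $Z(1)\ge x+\one$. So $h(x+\one)\le Ch(x)$, and iteration gives the lower bound on $h$. If $\|x\|<\|z\|$, then $h(x+\one)\le h(z+\lceil\|z\|+1\rceil\one)\le Cp$. Thus $\bar h(x+\one)\le C\bar h(x)$ on the whole orthant. Monotonicity completes the proof.
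\end{proof}

The next lemma uses the comparison with normal reflection due to Kella and Whitt \cite{KW}.

\begin{lemma}\label{lem:drain}
There is $\alpha>0$ such that for every regime $(b,U)$, with $W_b(t)=S(t)-bt$,
\[
\|Z_U(t)\|\le C\max_{0\le s\le t}\big\{\|W_b(t)-W_b(s)\|+\|Z_U(0)\|1_{\{s=0\}}-\alpha(t-s)\big\}.
\]
For the Euler chain, $s$ and $t$ are grid times.
\end{lemma}

\begin{proof}
By (S3), $Z_U\le\phi$, where $(\phi,\eta)$ solves the Skorokhod problem for $Z_U(0)+S_U$ with matrix $R_{UU}$. Choose $\alpha$ so that $-R_{UU}^{-1}(b+\alpha\one)_U>0$ in each of the finitely many regimes. Let $(\phi^+,\eta^+)$ be the coordinatewise one-dimensional reflection of $(Z(0)+W_b(t)-\alpha t\one)_U$. The function $R_{UU}^{-1}(\eta^+(t)-t(b+\alpha\one)_U)$ is feasible in (S2), so it dominates $\eta$. Therefore $\phi\le R_{UU}^{-1}\phi\le R_{UU}^{-1}\phi^+$. Now use the explicit formula for $\phi^+$.
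\end{proof}

\subsection{Proofs for Section \ref{sec:LD}}

Here $Z$ is the Euler chain and $Y$ is its regulator. Let $\mathcal T$ be a finite set of grid times that contains $0$. We write $\psi^{\mathcal T}$ for the polygon that interpolates $Z(0)+S$ at these times.

\begin{lemma}\label{lem:thin}
For each grid time $t$ and each integer $m\ge1$ there is a set $\mathcal T$, with largest element $t$ and at most $\binom{m+d}{d}+1$ elements, such that
\[
\|Z(t)-\Gamma\psi^{\mathcal T}(t)\|\le Ce^{-cm}\|Y(t)\|.
\]
\end{lemma}

\begin{proof}
Let $l_i(s)$ be the last grid time in $[0,s]$ at which $Y_i$ increases, or $0$ if there is none. Let $\mathcal T$ consist of $0$ and the times obtained from $t$ by at most $m$ applications of $l_1,\dots,l_d$. Let $\eta$ be the regulator of $\psi^{\mathcal T}$. By \eqref{lin} and (S2), $G=Y-\eta\ge0$ on $\mathcal T$.

Suppose that $s$ and $s'=l_i(s)$ belong to $\mathcal T$. If $s'=0$, then $G_i(s)=0$. Otherwise $Z_i(s')=0$, so
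\[
Y_i(s)=-\psi_i^{\mathcal T}(s')+(QY(s'))_i,\qquad \eta_i(s)\ge\eta_i(s')\ge-\psi^{\mathcal T}_i(s')+(Q\eta(s'))_i .
\]
In both cases $G_i(s)\le(QG(s'))_i$. Iterating gives $G(t)\le Q^mY(t)$, which proves the error bound.

It remains to count; a count of this kind is familiar in the study of subwords \cite{FK}. Let $F(k,m)$ be the largest number of times that can be reached from one time $s$ in at most $m$ steps, using $k$ of the maps. Let $s_1=l_{i^*}(s)$ be the smallest of the $k$ values $l_i(s)$. Times in $(s_1,s]$ are reached without using $l_{i^*}$.

A step from $s'\ge s_1$ that lands in $[0,s_1]$ lands at $l_i(s_1)$. If it is the first step, it lands at $s_1$ itself. So every time reached in $[0,s_1]$ can be reached from $s_1$ in at most $m-1$ steps. Hence $F(k,m)\le F(k-1,m)+F(k,m-1)$, with $F(0,m)=F(k,0)=1$. This gives $F(d,m)\le\binom{m+d}d$.
\end{proof}

Take $m=\lceil CL\rceil$ with $C$ large, and put $J=\binom{m+d}d+1\le CL^d$. Let $\cle$ be the maximum of $\int\Phi(\dot\psi^{\mathcal T})$ over all $\mathcal T\subset[0,T]$ with at most $J$ points. For fixed $\mathcal T$, twice this integral is $\chi^2$-distributed with at most $dJ$ degrees of freedom. There are at most $e^{CJL}$ choices of $\mathcal T$. Chernoff's bound with parameter $1-T^{-2}$ gives
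\begin{equation}\label{energy}
\PP(\cle>a)\le e^{-a+CL^{d+1}},\qquad a\le T^2 .
\end{equation}
On $\{\cle\le T^2\}$ we have $\|X(t)\|\le CT^{3/2}$ at all grid times in $[0,T]$, so $\|Y(T)\|\le CT^2$. On this event, Lemma \ref{lem:thin} gives for each grid time $t\le T$ a polygon $\psi$ on $[0,t]$ with
\begin{equation}\label{poly}
\int_0^t\Phi(\dot\psi)\le\cle,\qquad\|Z(t)-\Gamma\psi(t)\|\le1 .
\end{equation}
In particular $I(Z(t))\le I(Z(0))+\cle+C$.

\begin{proof}[Proof of Theorem \ref{th:LD}]
If the chain enters $B$ by time $T$, then $\cle\ge\gamma n-C$. Also $\PP_z(\tau>T)\le e^{-cT}$. Together with \eqref{energy}, this gives the upper bound for $p_n^\Delta$.

For the lower bound, scale the optimal path of Lemma \ref{lem:dual} by $n$. This gives $(\psi^*,\phi^*,\eta^*)$ on an interval $[0,t_*]$, with $t_*\le Cn$, cost $\gamma n$, and slopes that do not depend on $n$. On each piece let $U=\{i:\dot\eta_i^*>0\}$. Let $r(t)$ be the distance from $t$ to the nearest vertex, endpoints included, and put $\chi=\sqrt{1+r}-1$. Define
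\[
g(t)=\psi^*(t)-\theta t+\chi(t)\one_{U^c},\qquad
\mathcal S=\{W:\|W(t)\|\le c_1(1+\chi(t))\text{ for }t\le t_*\},
\]
where $c_1$ is small. Since $\chi$ vanishes at the vertices, the cross term integrates to zero, and $\frac12\int|\dot g|_D^2\le\gamma n+C\log n$.

Cut $[0,t_*]$ into $O(\log n)$ intervals, each of length comparable to the values of $1+r$ on it. On each interval, require $X$ to stay in the tube $\mathcal S$ and to end in its inner half. By scaling, each requirement has conditional probability at least $c$. Hence $\PP(X\in\mathcal S)\ge n^{-C}$. As $\mathcal S$ is symmetric, the Cameron--Martin formula and Jensen's inequality give $\PP(X-g\in\mathcal S)\ge n^{-C}e^{-\gamma n}$.

Suppose $X-g\in\mathcal S$, and let $t'$ be the last grid time in $[0,t_*]$. For small $c_1$, the function
\[
\eta^*+c_1\chi R_{UU}^{-1}\one_U+c_1R^{-1}\one ,
\]
with the middle term extended by zero off $U$, is nondecreasing and feasible in (S2) for $z+S$. Thus $Y(t')\le\eta^*(t_*)+C\one$.

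For the reverse inequality, sample $z+S$ only at the last grid time at or before each vertex. These values are within $C$ of the values of $\psi^*$ at the vertices. By (S2), (S1) and \eqref{lin}, $Y(t')\ge\eta^*(t_*)-C\one$. It follows that $\|Z(t')\|\ge n-C$, and so $h(Z(t'))\ge c$.

Decomposing at the last visit to $A$ and using Lemma \ref{lem:basic}, we obtain
\[
cn^{-C}e^{-\gamma n}\le\EE_zh(Z(t'))\le p+\frac{t'}\Delta\sup_{x\in A}\EE_xh(Z(\Delta))\le \frac{Cn}\Delta\,p .
\]
This is the lower bound for $p_n^\Delta$. The bounds for $p_n$ follow from Theorem \ref{th:bias} with $1/\Delta=\lceil n\rceil$.
\end{proof}

\subsection{Proofs for Section \ref{sec:VP}}

\begin{proof}[Proof of Lemma \ref{lem:pieces}]
By (S1), $\phi$ and $\eta$ have square-integrable derivatives. We may therefore vary the pair $(\phi,\eta)$, keeping the endpoints of $\phi$ and the constraints $\phi\ge0$, $\dot\eta\ge0$ and $\phi_i\dot\eta_i=0$. Let $H$ be the Legendre transform of $\Psi$, and put $v=\nabla\Psi(\dot\psi)$. Then $\dot\psi=\nabla H(v)$. We first show that, up to null sets:
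\begin{itemize}
\item[(a)] $H(v)$ is constant;
\item[(b)] $v_i$ is constant on every interval on which $\phi_i>0$;
\item[(c)] $(R^\top v)_i\,\dot\eta_i=0$;
\item[(d)] $\TV_J(v)\le C_0\osc_J(v)$ for every open interval $J$, where $C_0$ depends only on $R$.
\end{itemize}
For (a), change time at the rate $1+\lambda f$, where $f$ is bounded and $\int f=0$. The derivative of the cost at $\lambda=0$ is $-\int fH(v)$, and it must vanish. For (b), perturb $\phi_i$ by a smooth function with compact support. For (c), replace $\dot\eta_i$ by $(1+\lambda f)\dot\eta_i$ and keep $\phi$.

\emph{Proof of (d).} Let $O$ be the set of times near which $\{i:\phi_i=0\}$ is constant. It is open. It is also dense, because in any open interval a time with the fewest zero coordinates belongs to it. On an interval in $O$, the chord of $(\phi,\eta)$ is a competitor. By strict convexity, $\psi$ is linear there, and hence so are $\eta$ and $\phi$.

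Take $s<t$ in $O\cap J$, and a smooth $g$ with support in $(s,t)$ and $\sup|g|\le1$. Choose $u>0$ so small that $[s-u,s+u]$ and $[t-u,t+2u]$ lie in $O\cap J$. Let $K=\{i:\eta_i(t)>\eta_i(s)\}$. Then $\eta_{K^c}$ is constant on $[s-u,t+2u]$. Let $\chi$ rise linearly from $0$ to $1$ on $[s-u,s]$ and be constant on either side. For small $\lambda>0$, put
\[
\psi'=\psi+\lambda g+C'\lambda\chi\one_{K^c}\qquad\text{on }[0,t+u].
\]
From time $s-u$ on, solve the Skorokhod problem for the coordinates in $K$ alone. Its regulator equals $\eta_K$ up to time $s$ and stays within $C\lambda$ of it afterwards. If $C'=C'(R)$ is large, the other coordinates remain nonnegative without reflection. So the solution for $\psi'$ has $\eta'_{K^c}=\eta_{K^c}$.

Let $U$ be the set of $i$ with $\dot\eta_i>0$ on $[t,t+2u]$. For small $\lambda$, each $\eta_i'$ with $i\in U$ increases over $[t,t+u]$. Since $\psi'$ is linear there, \eqref{lin} gives $\phi'_U(t+u)=0$. We can therefore join $\phi'(t+u)$ linearly to $\phi(t+2u)$, with $\dot\eta'=\dot\eta$, and then follow $(\phi,\dot\eta)$.

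The resulting competitor has input $\psi+\lambda g+k$. Here $\dot k$ is supported in $J$, $\int|\dot k|\le C\lambda$ with $C=C(R)$, and $\sup|\dot k|=O(\lambda)$. Moreover $k(t_*)=-R(\eta'-\eta)(t_*)$, where $(\eta'-\eta)(t_*)$ is supported in $K$ and has size at most $C\lambda$.

Let $v_0$ be the value of $v$ near $t$. By (c), $|(R^\top v_0)_i|\le C\osc_J(v)$ for $i\in K$. Hence
\[
\int\langle v,\dot k\rangle=\langle v_0,k(t_*)\rangle+\int\langle v-v_0,\dot k\rangle\le C\lambda\osc_J(v).
\]
Minimality gives $\int\langle v,\lambda\dot g+\dot k\rangle\ge-O(\lambda^2)$. Letting $\lambda\to0$, we get $\int\langle v,\dot g\rangle\ge-C\osc_J(v)$. This proves (d).

\emph{Induction on the dimension.} Consider any solution of a Skorokhod problem with a nonsingular $\mathcal M$-matrix $R$ such that $\dot\psi=\nabla H(v)$, $H$ is $\mu$-regular, and (a)--(d) hold. We claim that $v$ is a step function whose number of steps is bounded in terms of $R,\mu,C_0$. In dimension zero there is nothing to prove.

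Let $r^2=H(v)-\min H$, which is constant by (a). If $r=0$, then $v$ is constant. Otherwise $cr\le|\dot\psi|\le Cr$ and $\osc(v)\le Cr$. By (d), $\TV(\dot\psi)\le Cr$. For a small constant $c_1$, cut the time axis into boundedly many intervals on which $\osc(\dot\psi)\le c_1r$. On each interval one of two cases occurs.
\begin{itemize}
\item Some $\dot\psi_i$ is negative almost everywhere. Then $\phi_i$ decreases until it reaches zero, and it stays there with $\dot\eta_i>0$.
\item We have $\dot\psi\ge-c_1r\one$, and some $\dot\psi_i\ge cr$ throughout. At almost every time, $\dot\eta_K=-R_{KK}^{-1}\dot\psi_K$, where $K$ is the support of $\dot\eta$. So $|\dot\eta|\le Cc_1r$, and $\dot\phi_i>0$ if $c_1$ is small.
\end{itemize}
After at most one more cut, we are on an open interval where, for some $i$, either $\phi_i>0$ throughout, or $\phi_i=0$ and $(R^\top v)_i=0$ throughout.

Put $V=[d]\setminus\{i\}$. We write $v=E\hat v+v^0$, where $\hat v\in\RR^V$, the vector $v^0$ is constant, and $(E\hat v)_V=\hat v$.
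\begin{itemize}
\item If $\phi_i>0$, then $v_i$ is constant. Let the $i$th row of $E$ be zero, and define $v^0$ by $v^0_i=v_i$ and $(R^\top v^0)_V=0$.
\item If $\phi_i=0$, take $v^0=0$ and choose the $i$th row of $E$ so that $E^\top R_{\cdot i}=0$.
\end{itemize}
Put $\hat R=E^\top R_{\cdot V}$ and $\hat H(\hat v)=H(E\hat v+v^0)$. In both cases
\[
\dot\phi_V=\nabla\hat H(\hat v)+\hat R\dot\eta_V,\qquad \hat R^\top\hat v=(R^\top v)_V .
\]
The matrix $\hat R$ is a principal submatrix or a Schur complement of $R$. The function $\hat H$ is regular, and (a)--(d) hold for $\hat v$, with constants that depend only on $R,\mu,C_0$. The claim follows by induction.

Finally, by \eqref{lin}, each linear piece of $\psi$ gives at most $2^d$ linear pieces of $(\phi,\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Put
\[
\varphi(q)=\inf_{t>0}t\Phi(q/t)=|\theta|_D|q|_D-\langle\theta,q\rangle_D=\max_{w\in\mathcal W}\langle w,q\rangle .
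\]
A point of $\mathcal C_{\mathbf K}$, with any durations, defines a piecewise linear solution of the Skorokhod problem. Hence $\sum_j\varphi(q_j)\ge\gamma\|x_{N_0}\|$ on $\mathcal C_{\mathbf K}$. Since $\mathcal W$ is compact and convex, the minimax theorem gives \eqref{cert}.

For fixed duration and endpoints, a minimizer exists by the direct method. By Lemma \ref{lem:pieces}, $\gamma$ is therefore the infimum of $\sum_j\varphi(q_j)$ over all $\mathbf K$ and all points of $\mathcal C_{\mathbf K}$ with $\|x_{N_0}\|=1$. Stopping at the first passage of level one, we may assume $\|x_j\|\le1$ for all $j$.

If $K_j=[d]$, we may take $y_j=0$. Otherwise the cost is coercive in $y_j$, because $\varphi$ vanishes only on $\RR_+\theta$ and $-R^{-1}\theta$ has full support. So the infimum is attained. Pieces with $q_j=0$ are constant and can be dropped. The others have the finite optimal durations $|q_j|_D/|\theta|_D$.
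\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
We use the regularized distance \cite[Chapter VI, Theorem 2]{St}. For any closed set, this is a function that is comparable to the distance from the set and smooth off the set, with $k$th derivatives $O(\dist^{1-k})$. The constants do not depend on the set. Let $G$ be the square of the regularized distance to $\clv$. Then $\nabla G$ is Lipschitz with a constant that depends only on $d$. So $\Psi=\Phi-cG$ is $\mu$-regular for small $c$.

The functions $\Psi$ and $\Phi$ have the same value and gradient at each point of $\clv$. By convexity, for $w=w_j^{\mathbf K}$ and all $b$,
\[
\Psi(b)\ge\langle w,b\rangle-\langle\theta,w\rangle-\tfrac12|w|^2_\Sigma\ge\langle w,b\rangle .
\]
By Lemma \ref{lem:pieces}, a minimizer of $\int\Psi(\dot\psi)$ from $0$ to $x$ in a fixed time corresponds to a point of some $\mathcal C_{\mathbf K}$. By \eqref{cert}, its cost is at least $\gamma\|x\|$. The same bound then holds for every path from $0$ to $x$. Apply it to a nearly optimal path from $0$ to $\psi(0)$, followed by $\psi$. This gives
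\begin{equation}\label{near}
\int_0^{t_*}\dist(\dot\psi,\clv)^2\le C\ex(\psi).
\end{equation}

Next put $v=D(\dot\psi-\theta)$. By (S1), for every $g$ with $g(0)=0$,
\begin{equation}\label{pert}
0\le\ex(\psi+g)\le\ex(\psi)+\int\langle v,\dot g\rangle+\tfrac12\int|\dot g|_D^2+C'\sup|g| .
\end{equation}
Let $\mathcal B$ be the set of functions $t\mapsto\nu((t,t_*])$, where $\nu$ is a vector measure of total variation at most $C'$. It is symmetric, convex and closed in $L^2$, and $\max_{u\in\mathcal B}\int\langle u,\dot g\rangle=C'\sup|g|$.

Let $\bar v$ be the projection of $v$ on $\mathcal B$ for the inner product $\int\langle\cdot,\cdot\rangle_\Sigma$, and take $\dot g=-\Sigma(v-\bar v)$. Then $C'\sup|g|=\int\langle\bar v,v-\bar v\rangle_\Sigma$, and \eqref{pert} becomes $\frac12\int|v-\bar v|_\Sigma^2\le\ex(\psi)$. Thus $\bar b=\theta+\Sigma\bar v$ has variation at most $C$. With \eqref{near},
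\[
\int|\dot\psi-\bar b|^2+\int\dist(\bar b,\clv)^2\le C\ex(\psi).
\]

Choose $c_1>0$ such that distinct points of $\clv$ are at least $8c_1$ apart. Cut $[0,t_*]$ into at most $M$ intervals on which $\osc(\bar b)\le c_1$. On each interval, let $\beta$ be a point of $\clv$ nearest to one of the values of $\bar b$. Then $|\bar b(t)-\beta|\le\dist(\bar b(t),\clv)+2c_1$. If $\beta$ is not nearest to $\bar b(t)$, the left side is at least $4c_1$. In either case $|\bar b(t)-\beta|\le2\dist(\bar b(t),\clv)$. This proves the first assertion.

If $\psi$ is polygonal, replace $\beta$ on each piece of $\psi$ by the best of the values that it takes there. Neither the integral nor the number of steps increases.
\end{proof}

\subsection{Proofs for Section \ref{sec:split}}

\subsubsection{Proof of Theorem \ref{th:bias}}

Drive the SRBM $Z$ and the step process $Z^\Delta$ by the same $X$. Let $Z^\circ$ be either of them. Let $\tau,\bar h,p$ refer to $Z^\circ$, and let $\mathcal A$ be its overflow event. We show that a small shift of $X$ turns almost every path in $\mathcal A$ into one on which both processes overflow.

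Let $F$ be an event determined by the increments on $[j,j+k]$, where $j,k$ are integers. We have $\EE\bar h(Z^\circ(\tau\wedge j))=2p$. By Lemma \ref{lem:basic}(iii), (S1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{cond}
\PP(\mathcal A\cap F)\le\EE\big[1_F\,\bar h(Z^\circ(\tau\wedge(j+k)))\big]\le Cp\,\EE\big[1_Fe^{C\osc_{[j,j+k]}S}\big]\le Cp\,e^{Ck}\PP(F)^{1/2}.
\end{equation}
For a large constant $C'$, put $T_1=\lceil C'L\rceil$ and $T_2=\lceil C'(n+L)\rceil$. Let $\mathcal A'$ be the part of $\mathcal A$ on which:
\begin{itemize}
\item[(i)] $\tau\le T_2$;
\item[(ii)] $\|Z^\circ(t)\|\ge\epsilon+1$ for $T_1\le t\le\tau$;
\item[(iii)] $\|S(t)-S(s)\|\le C'(\sqrt{Lu}+u)$ whenever $s,t\le T_2$ and $u\ge\max(|t-s|,\Delta)$.
\end{itemize}
Then $\PP(\mathcal A')\ge(1-\Delta)p$. For (i), use Lemma \ref{lem:basic}(i) and $p\ge e^{-Cn}$. By the strong Markov property, the part of $\mathcal A$ where (ii) fails has probability at most $Cp\,\PP(\sigma>T_1)$. For (iii), apply \eqref{cond} and the Gaussian tail bound to the oscillation on each of the $e^{O(L)}$ intervals with grid endpoints.

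On $\mathcal A'$, (S1) gives $\sup_{[0,T_2]}\|Z-Z^\Delta\|\le\xi:=C\sqrt{L\Delta}$. The same bound holds after adding to $X$ a function whose coordinates have slope at most one. Put
\[
u_1=c/L,\qquad u_2=cn^2/(n+L),
\]
with $c$ small. By (iii), $Z$ moves by less than $\min\{\epsilon/(2d),(\|z\|-\epsilon)/2\}$ in time $u_1$. It moves by less than $n/(4d)$ in time $u_2$. Define
\[
g(t)=3\xi\Big(\frac{t\wedge T_1}{u_1}+\frac{t\wedge T_2}{u_2}\Big)\one ,
\]
and let $Z^g$ be the SRBM driven by $X+g$. Since $\Delta L^5$ is small, $\xi$ and the slope of $g$ are small, and $u_1,u_2\ge\Delta$.

By (S3), $Z^g\ge Z$, and the regulator of $Z^g$ has smaller increments. Since $Q\ge0$, it follows that
\begin{equation}\label{gain}
Z_i>0\text{ on }[s,t]\quad\Longrightarrow\quad Z^g_i(t)-Z_i(t)\ge g_i(t)-g_i(s).
\end{equation}
Let $t\le\tau$. If $t\le u_1$ or $t\ge T_1$, then already $\|Z(t)\|>\epsilon+\xi$. Otherwise $\|Z(t)\|\ge\epsilon-\xi$, and the largest coordinate of $Z(t)$ is positive on $[t-u_1,t]$. Then \eqref{gain} gives $\|Z^g(t)\|\ge\epsilon+2\xi$. In the same way, $\tau\ge u_2$ and $\|Z^g(\tau)\|\ge n+2\xi$. So both the SRBM and the Euler chain driven by $X+g$ overflow.

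On $\mathcal A'$, (iii) gives
\[
\Big|\int\langle\dot g,dX\rangle_D\Big|+\int|\dot g|_D^2\le C\xi\Big(\frac{T_1}{u_1}+\frac{T_2}{u_2}\Big)\le C\xi L^2 .
\]
By the Cameron--Martin formula, $\min(p_n,p_n^\Delta)\ge(1-\Delta)e^{-C\xi L^2}p$. Since $p$ may be either $p_n$ or $p_n^\Delta$, the theorem follows. \qed

\subsubsection{Comparison of starting points}

From now on $Z$ is the Euler chain, times are grid times, and $p=p_n^\Delta$. If $n>\Lambda^{20}$, call a state $x\notin A\cup B$ \emph{relevant} when
\[
h(x)\ge e^{I(x)-\gamma n-\Lambda}.
\]
If $n\le\Lambda^{20}$, call every state outside $A\cup B$ relevant. The key estimate is the following.

\begin{proposition}\label{prop:key}
For every relevant $x$ there is $f\in\clf$ with $f(x)>0$ and
\[
\bar h(x)f(x')\le\Lambda^C\,\bar h(x')f(x)\qquad\text{for all }x'\in\RR^d_+ .
\]
\end{proposition}

For $n\le\Lambda^{20}$ this follows from Lemma \ref{lem:basic}(iii), with $f$ the indicator of a cube that contains $x$. We assume $n>\Lambda^{20}$ in the rest of this subsection. We first cut the overflow paths into segments, and then show how to deform one segment.

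\paragraph{Windows.} Let $u\ge\Lambda$ be an integer. A path $W$ on $[t_0,t_1]$ is \emph{quiet} if
\[
\|W(t_1)-W(t)\|\le\min\{K_1\sqrt u,\ K_1+\alpha(t_1-t)\}\qquad\text{for }t_0\le t\le t_1 .
\]
Fix $K_1$ so large that a Brownian bridge with covariance $\Sigma$, duration $u'\in[u/2,2u]$ and increment $\omega$, $\|\omega\|\le2\sqrt u$, is quiet with probability at least $1/2$. This is possible because the reversed bridge has the law of $X(t)+t(\omega-X(u'))/u'$, and the slope of the second term is small with high probability.

Fix a constant $K_2$ much larger than $K_1$. A path $W$ is \emph{$U$-favorable} on the window $[t_0,t_0+2u]$ if:
\begin{itemize}
\item on the first half, $\|W(t)-W(t_0)-K_2u^{-1/2}(t-t_0)\one_{U^c}\|\le\sqrt u$;
\item on the second half, $W$ is quiet and its increment has norm at most $\sqrt u$.
\end{itemize}
By scaling, $X$ is $U$-favorable on a given window with probability at least $c$.

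\paragraph{Segments.} Choose $c_0>0$ so that distinct points of $\clv$ are at least $4c_0$ apart in the norm $\|\cdot\|$. Fix a regime $(b,U)$, start the clock at zero, and recall that $W_b(t)=S(t)-bt$. The intervals $[(k-1)\Lambda^3,k\Lambda^3]$ are called \emph{blocks}. The \emph{deviation} of a block is $\Lambda^{-3}$ times the norm of the increment of $W_b$ over it. A \emph{segment} in this regime lasts until the first time $\zeta>0$ at which one of the following occurs:
\begin{itemize}
\item[(E1)] $Z$ is in $A\cup B$;
\item[(E2)] $Z_i=0$ for some $i$ with $a_i<0$;
\item[(E3)] a block with deviation greater than $3c_0$ ends.
\end{itemize}
Note that $\zeta$ is a stopping time. The segment is \emph{good} if it has the following properties.
\begin{itemize}
\item[(P1)] $\zeta\le T$, the chain avoids $A$ on $[0,\zeta]$, and for $0\le s\le t\le\zeta$,
\[
\|Z_U(t)\|\le\Lambda^4,\qquad\|W_b(t)-W_b(s)\|+\|Z(t)-Z(s)-a(t-s)\|\le\Lambda^4\sqrt{1+t-s}.
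\]
\item[(P2)] At most $M$ of the blocks that end before $\zeta$ have deviation greater than $c_0$.
\item[(P3)] Let $\ell$ be the left endpoint of the cell of $\zeta$, and let $u=\lfloor\ell/\Lambda^3\rfloor$. If $\ell>\Lambda^{16}$, then $W_b$ is $U$-favorable on some window $[2ku,2(k+1)u]\subset[\ell/3,2\ell/3]$, where $k$ is an integer.
\end{itemize}
For a type $\kappa$, let $\clg_j$ be the following event for a segment in the regime $(b_j,U_j)$. The segment is good. The cells of its initial point, final point, duration and residual are those prescribed by $\kappa$. It ends in $B$ if and only if $j=r$, and in that case its overshoot has the prescribed cell. Let $\clg_\kappa$ be the event that the chain runs through $\clg_1,\dots,\clg_r$ in succession.

\begin{lemma}\label{lem:types}
If $x$ is relevant, then $\sum_\kappa\PP_x(\clg_\kappa)\ge h(x)/2$.
\end{lemma}

\begin{proof}
Put $g=\gamma n-I(x)$, so that $h(x)\ge e^{-g-\Lambda}$. By Lemma \ref{lem:basic}(i) and \eqref{energy}, the events $\{\tau>T\}$ and $\{\cle>g+2\Lambda\}$ each have probability at most $h(x)/10$. Discard them and consider an overflow path.

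The polygon $\psi$ given by \eqref{poly} at time $\tau$ has $\ex(\psi)\le2\Lambda+\gamma$ and $\int\Phi(\dot\psi)\ge g-\gamma$. Let $\beta$ be the step function of Theorem \ref{th:stab}, extended by $\theta$ after $\tau$. For a deterministic step function $\beta$, let $\PP^\beta$ be the law under which $W=S-\int\beta$ is a driftless Brownian motion. The jumps of our $\beta$ are at vertices of $\psi$. Hence, on the path under consideration,
\begin{equation}\label{LR}
\log\frac{d\PP^\beta}{d\PP}=\int_0^\tau\Phi(\dot\psi)-\frac12\int_0^\tau|\dot\psi-\beta|_D^2\ge g-C\Lambda .
\end{equation}
With $\PP^\beta$-probability at least $1-e^{-c\Lambda^2}$, the following hold on $[0,T]$:
\begin{itemize}
\item[(G1)] $\|W(t)-W(s)\|\le\Lambda\sqrt{t-s}$ for all $s<t$;
\item[(G2)] for all $U$ and all integers $u\ge\Lambda$, any $\Lambda^2$ adjacent windows of length $2u$ include one on which $W$ is $U$-favorable.
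\end{itemize}
This follows from a union bound over $e^{CL}$ events. There are at most $e^{CL}$ possible functions $\beta$. So the $\PP$-probability that some $\beta$ satisfies the inequality in \eqref{LR} and violates (G1) or (G2) is at most
\[
e^{CL-g+C\Lambda-c\Lambda^2}\le h(x)/10 .
\]
Discard this event too. We show that each remaining overflow path lies in some $\clg_\kappa$.

Start in the regime $(\beta(0+),\emptyset)$. Suppose that a segment in the regime $(b,U)$ occupies $[s,t]$, with $t<\tau$. If $\beta$ jumps in $(s,t]$, continue in the regime $(\beta(t+),\emptyset)$. Otherwise $\beta=b$ on the segment, and (G1) rules out (E3). Then (E2) holds for some $i$, and we continue in $(b,U\cup\{i\})$.

This pair is a regime. Indeed, the $i$th component of $-R_{U'U'}^{-1}b_{U'}$, with $U'=U\cup\{i\}$, is $-a_i$ divided by a positive Schur complement. The other components are at least those of $-R_{UU}^{-1}b_U$. The procedure produces at most $(d+1)M$ segments.

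We check that each segment is good. Consider a block of the segment on which $\beta$ is constant. By (G1), its deviation is at most $c_0$ if $\beta=b$, and greater than $3c_0$ otherwise. This proves (P2). It also shows that each step of $\beta$ with a value other than $b$ meets the segment in an interval of length at most $2\Lambda^3$. Hence
\[
\|W_b(t)-W_b(s)\|\le\Lambda\sqrt{t-s}+C\Lambda^3\qquad\text{within the segment.}
\]
A coordinate joins $U$ only when it is zero. By Lemma \ref{lem:drain} and induction over the segments, $\|Z_U\|\le C\Lambda^3$.

Before the last step of the segment, only the faces with $a_i\ge0$ reflect. If only these faces reflect, the path with input $b$ from a point that vanishes on $U$ is linear with velocity $a$. Apply (S1) for the corresponding principal submatrix, and note that the last step moves $Z$ by at most $C\Lambda$. This gives
\[
\|Z(t)-Z(s)-a(t-s)\|\le C(\Lambda\sqrt{t-s}+\Lambda^3),
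\]
which proves (P1).

If $\ell>\Lambda^{16}$, then $[\ell/3,2\ell/3]$ contains at least $\Lambda^3/7$ of the windows in (P3). Some $\Lambda^2$ adjacent windows lie within one step of $\beta$. That step is longer than $2\Lambda^3$, so its value is $b$. Thus (G2) gives (P3).

Finally, all the quantities \eqref{coords} of the path lie in $[-T,T]$. So the path has a type.
\end{proof}

\begin{lemma}\label{lem:seg}
Let $\mathbf s,\mathbf s'\in\Pi_\kappa$ and $1\le j\le r$. Put
\[
e=x'_{j-1}-x_{j-1},\qquad e'=x_j'-x_j,\qquad s=\ell_j'-\ell_j .
\]
Omit the index $j$ from the regime. Put $\lambda=\Phi(b)s+\langle w,e'-e-as\rangle$ if $U\ne[d]$, and $\lambda=0$ if $U=[d]$. Then for every $x$,
\[
\EE_x\big[\bar h(Z(\zeta)+e');\clg_j\big]\le C\Lambda^3e^{\lambda}\,\bar h(x+e).
\]
\end{lemma}

\begin{proof}
We may assume $\PP_x(\clg_j)>0$. Let $y_i$, $y_i'$ and $\ell$ be the left endpoints of the cells prescribed for $Z_i(0)$, $Z_i(\zeta)$ and $\zeta$. The lengths of the cells and (P1) give
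\begin{equation}\label{sizes}
\begin{gathered}
|e_i|\le\delta(1+y_i),\qquad|e_i'|\le\delta(1+y_i'),\qquad|s|\le\delta(1+\ell),\\
\|e'-e-as\|\le\delta\Lambda^5\sqrt{1+\ell}.
\end{gathered}
\end{equation}
If $j=r$, the overshoot is at most $C\Lambda^4$, so also $|\langle\one,e'\rangle|\le1$.

By Lemma \ref{lem:basic}(iii), changing $e$, $e'$ and $s$ by $O(1)$ affects only the constant $C$. So we set $e_i=0$ when $y_i\le\Lambda^{17}$, set $e_i'=0$ when $y_i'\le\Lambda^{17}$, and round $s$ to an integer. Then $e$ and $e'$ vanish on $U$. If $j=r$, choose $i^*$ with $y'_{i^*}\ge n/(2d)$, and adjust $e'_{i^*}$ so that $\langle\one,e'\rangle=0$.

Call a displacement $k(t)$ \emph{safe} if, for all $t$ and $i$, either $k_i(t)=0$, or $Z_i(t)\ge2$ and $|k_i(t)|\le Z_i(t)/2$. For a safe displacement, $Z+k$ is the Euler chain driven by the increments of $S+k$, with the same regulator. It has the same zero coordinates as $Z$, and it avoids $A$ whenever $Z$ does.

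\emph{Short segments, and $U=[d]$.} If $\ell\le\Lambda^{16}$, then $e'-e$ and $\lambda$ are $O(1)$. On $\clg_j$ the chain moves by at most $C\Lambda^{16}$, so the constant displacement $e$ is safe. Lemma \ref{lem:basic}(ii) at time $\zeta$, for the chain started at $x+e$, gives the claim. If $U=[d]$, then $e=e'=0$, and the same lemma applies directly.

\emph{Long segments.} Now let $\ell>\Lambda^{16}$ and $U\ne[d]$. Call $i\notin U$ \emph{shallow} if $a_i=0$ and $\max(y_i,y_i')\le\Lambda^5\sqrt\ell$. Call it \emph{deep} otherwise. Since $n>\Lambda^{20}$, the coordinate $i^*$ is deep. On $\clg_j$, every deep coordinate satisfies
\begin{equation}\label{deep}
Z_i\ge cy_i-C\Lambda^8\ \text{ on }[0,2\ell/3],\qquad Z_i\ge cy_i'-C\Lambda^8\ \text{ on }[\ell/3,\zeta].
\end{equation}
Indeed, if $a_i=0$, then $Z_i$ fluctuates by at most $2\Lambda^4\sqrt\ell$. If $a_i>0$, then (P1) gives $Z_i(t)\ge y_i+a_it/2-C\Lambda^8$ and $y_i'\le2y_i+C\ell$. If $a_i<0$, argue in the same way backward from $\zeta$. In this last case we also get $Z_i\ge c\ell$ on $[0,2\ell/3]$.

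Let $\tilde e$ and $\tilde e'$ be $e$ and $e'$ with the shallow coordinates set to zero. If $j=r$, also adjust $\tilde e'_{i^*}$ so that $\langle\one,\tilde e'\rangle=0$. By \eqref{sizes} and \eqref{deep}, $\tilde e$ is safe on $[0,2\ell/3]$, and $\tilde e'$ is safe on $[\ell/3,\zeta]$. With $u$ as in (P3) and $\varrho=\tilde e'-\tilde e-as$, we have
\begin{equation}\label{small}
\varrho_U=0,\qquad\|\varrho\|\le C\delta\Lambda^5\sqrt\ell+C\le\sqrt u,\qquad|s|\le u/2 .
\end{equation}

There are at most $\Lambda^3$ windows in (P3). Fix one of them, $[t_1-u,t_1+u]$, and put $t_2=t_1+u$. Let $\clg$ be the part of $\clg_j$ on which this window is favorable. For $k=1,2$, let $\clg^k$ be the event that $\clg$ has positive conditional probability given the past up to $t_k$. Any property of the path on $[0,t_k]$ that holds on $\clg$ holds almost surely on $\clg^k$. We prove three inequalities:
\begin{align}
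\EE_x[\bar h(Z(t_1)+\tilde e);\clg^1]&\le Ce^{\langle w,\tilde e-e\rangle}\,\bar h(x+e),\label{st1}\\
\EE_x[\bar h(Z(t_2)+\tilde e');\clg^2]&\le Ce^{\Phi(b)s+\langle w,\varrho\rangle}\,\EE_x[\bar h(Z(t_1)+\tilde e);\clg^1],\label{st2}\\
\EE_x[\bar h(Z(\zeta)+e');\clg]&\le Ce^{\langle w,e'-\tilde e'\rangle}\,\EE_x[\bar h(Z(t_2)+\tilde e');\clg^2].\label{st3}
\end{align}
The three exponents add up to $\lambda$. Summing over the windows then proves the lemma.

\emph{Proof of \eqref{st1}.} For each shallow $i$ with $e_i\ne0$, put $m_i=\lceil y_i^2/\Lambda^{11}\rceil$, which is at most $\ell/3$. Let $g_i$ move linearly from $0$ to $-e_i$ on $[0,m_i]$ and then stay constant. Let the other coordinates of $g$ be zero. By (P1), $Z_i\ge y_i/2$ on $[0,m_i]$. So $e+g$ is safe on $[0,t_1]$, and it equals $\tilde e$ at $t_1$.

Adding $g$ to $S$ multiplies the Gaussian density of the increments by
\[
\exp\Big(-\langle w,g(t_1)\rangle-\int\langle\dot g,dW_b\rangle_D-\frac12\int|\dot g|^2_D\Big).
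\]
By (P1), the two integrals are $O(\delta\Lambda^{19/2})$ and $O(\delta^2\Lambda^{11})$. Both are bounded. Change variables and apply Lemma \ref{lem:basic}(ii) to the chain started at $x+e$. This gives \eqref{st1}.

\emph{Proof of \eqref{st2}.} Condition on the past up to $t_1$, within $\clg^1$, and put $\xi=Z(t_1)$. On the first half of the window, only the faces with $a_i\ge0$ reflect. Use (S1) to compare $Z$ with the linear path of velocity $a+K_2u^{-1/2}\one_{U^c}$. Since $\|Z_U\|\le\Lambda^4\le\sqrt u$, we get
\[
\xi_i\ge(K_2-C)\sqrt u\quad\text{if }i\notin U,\ a_i\ge0,\qquad\qquad\xi_i\ge c\ell\quad\text{if }a_i<0 .
\]
Here $C$ does not depend on $K_2$.

Run the chain from $\xi'\in\{\xi,\xi+\tilde e\}$ for a time $u'\in[u/2,2u]$. Suppose that $W_b$ is quiet, with increment $\omega$. If only the faces in $U$ reflect, then (S1) keeps the path within $CK_1\sqrt u$ of $\xi'+at$. For $K_2$ large, all coordinates outside $U$ then stay above one. So no other face reflects, and the path avoids $A$. Lemma \ref{lem:drain} gives $\|Z_U(u')\|\le C$. Since $P_UR_{\cdot U}=0$, it follows that
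\begin{equation}\label{endpt}
Z(u')=P_U(\xi'+bu'+\omega)+O(1).
\end{equation}

The density of $\omega$ is $e^{-\Phi(b)u'-\langle w,\omega\rangle}\mathfrak n_{u'}(\omega)$, where $\mathfrak n_{u'}$ is the centered normal density with covariance $u'\Sigma$. Given $\omega$, the path $W_b$ is a Brownian bridge. Put
\[
\mathcal J=\int_{\|\omega\|\le\sqrt u}\bar h\big(P_U(\xi+bu+\omega)+\tilde e'\big)\,e^{-\Phi(b)u-\langle w,\omega\rangle}\,\mathfrak n_u(\omega)\,d\omega .
\]
By \eqref{endpt} with $\xi'=\xi$ and $u'=u$, the conditional expectation of $\bar h(Z(t_2)+\tilde e')1_{\clg^2}$ is at most $C\mathcal J$.

Now take $\xi'=\xi+\tilde e$, the duration $u'=u+s$, and the increment $\omega+\varrho$. Since $\tilde e$ and $\varrho$ vanish on $U$,
\[
P_U\big(\xi+\tilde e+b(u+s)+\omega+\varrho\big)=P_U(\xi+bu+\omega)+\tilde e' .
\]
By \eqref{small}, $\mathfrak n_{u+s}(\omega+\varrho)\ge c\,\mathfrak n_u(\omega)$ for $\|\omega\|\le\sqrt u$, and the new bridge is quiet with probability at least $1/2$. Lemma \ref{lem:basic}(ii) therefore gives
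\[
\bar h(\xi+\tilde e)\ge c\,e^{-\Phi(b)s-\langle w,\varrho\rangle}\mathcal J .
\]
This proves \eqref{st2}.

\emph{Proof of \eqref{st3}.} Condition on the past up to $t_2$, within $\clg^2$. For each possible value $t$ of $\zeta$, define a shift $g^t$ as follows. For each shallow $i$ with $e_i'\ne0$, put $m_i'=\lceil(y_i')^2/\Lambda^{11}\rceil$. Let $g_i^t$ be zero up to time $t-m'_i\ge t_2$, and then move linearly to $e_i'$ at time $t$. If $j=r$, define $g^t_{i^*}$ so that $\langle\one,g^t\rangle\equiv0$. The other coordinates are zero.

On $\clg\cap\{\zeta=t\}$, the displacement $\tilde e'+g^t$ is safe on $[t_2,t]$, and it equals $e'$ at time $t$. As in the proof of \eqref{st1}, the shift multiplies the density by $\exp(-\langle w,e'-\tilde e'\rangle+O(1))$.

Let $\clg'_t$ be the image of $\clg\cap\{\zeta=t\}$ under this shift, viewed as an event for the increments on $(t_2,t]$. Let $Z'$ be the chain started from $Z(t_2)+\tilde e'$ at time $t_2$. It remains to show that
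\begin{equation}\label{mult}
\sum_t\EE[\bar h(Z'(t));\clg'_t]\le C\,\bar h(Z(t_2)+\tilde e').
\end{equation}
We claim that on $\clg_t'$ the time $t$ equals one of at most $M+2$ stopping times, which are defined without reference to $t$.
\begin{itemize}
\item If $j=r$, the displacement preserves $\|Z\|$. So $t$ is the first entrance of $Z'$ to $B$.
\item If $j<r$ and the segment ended by (E2), then $t$ is the first time at which $Z'_i=0$ for some $i$ with $a_i<0$. This is because safe displacements preserve zero coordinates.
\item If $j<r$ and the segment ended by (E3), note that the shift changes each deviation by less than $c_0$. By (P2), $t$ is the end of one of the first $M+1$ blocks lying after $t_2$ whose new deviation exceeds $2c_0$.
\end{itemize}
On $\clg'_t$ the chain $Z'$ avoids $A$ up to time $t$. Applying Lemma \ref{lem:basic}(ii) to each of these stopping times gives \eqref{mult}.
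\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
If $h(x)\le p$, take $f=1$. Otherwise $\bar h(x)\le2h(x)$. There are at most $\Lambda^C$ types, so Lemma \ref{lem:types} gives a type with $\bar h(x)\le\Lambda^C\PP_x(\clg_\kappa)$. A path in $\clg_\kappa$ yields a point of $\Pi_\kappa$ with $x_0=x$. Hence $f_\kappa(x)>0$.

Let $f_\kappa(x')>0$, and let $\mathbf s,\mathbf s'$ attain the minima in \eqref{fk} for $x$ and $x'$. Put $e_j=x_j'-x_j$. On $\clg_\kappa$ we have $\langle\one,Z(\tau)+e_r\rangle\ge n-1$, so $\bar h(Z(\tau)+e_r)\ge c$. Apply Lemma \ref{lem:seg} and the strong Markov property for $j=r,r-1,\dots,1$. We obtain
\[
c\,\PP_x(\clg_\kappa)\le(C\Lambda^3)^r\,e^{\lambda_\kappa(\mathbf s')-\lambda_\kappa(\mathbf s)}\,\bar h(x')=(C\Lambda^3)^r\,\frac{f_\kappa(x)}{f_\kappa(x')}\,\bar h(x').
\]
Since $r\le(d+1)M$, the proposition follows with $f=f_\kappa$.
\end{proof}

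\subsubsection{Proof of Theorem \ref{th:main}}

\emph{Mean and work.} Since $1\in\clf$, every $\nu_i$ is positive. Resampling preserves the expected weight of each particle. Hence the expected total weight of the ancestral lines in any set of paths is the probability of that set. In particular $\EE s_n=p$.

The expected population after each resampling is at most $N|\clf|$. Each particle costs $C(|\clf|+1/\Delta)$ per unit of time. By Lemma \ref{lem:basic}(i), a particle alive at time $T$ has expected remaining lifetime at most $Cn$. So the expected work of one run is at most
\[
CTN|\clf|\,(|\clf|+1/\Delta)\le n^2\varepsilon^{-4}\log^C(n/\varepsilon).
\]
The number of runs is absorbed in the logarithmic factor.

\emph{Irrelevant states.} Let $s^\circ\le s_n$ be the contribution of the lines that enter $B$ by time $T$ and are at relevant states at all earlier integer times. Suppose $n>\Lambda^{20}$, and let $k\le T$ be an integer. By \eqref{poly} and \eqref{energy}, the overflow paths that are alive and irrelevant at time $k$ have probability at most
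\[
\EE_z\min\{1,e^{I(Z(k))-\gamma n-\Lambda}\}\le C\,\EE\min\{1,e^{\cle-\gamma n-\Lambda}\}\le e^{-\gamma n-\Lambda+CL^{d+1}}.
\]
By Theorem \ref{th:LD}, this is at most $e^{-\Lambda/2}p$. If $n\le\Lambda^{20}$, there are no irrelevant states. In both cases $\PP_z(\tau>T)\le e^{-\Lambda}p$ by Lemma \ref{lem:basic}. Therefore
\begin{equation}\label{lost}
\EE(s_n-s^\circ)\le e^{-\Lambda/3}p\le10^{-3}\varepsilon p .
\end{equation}

\emph{Fluctuations.} Let $\mathcal H_k$ be the history just before the resampling at time $k$. Put
\[
M_k^\circ=\EE[s^\circ\mid\mathcal H_k],\qquad M_k=\sum_im_i\bar h(x_i),
\]
where the sum is over the live particles. Then $M_k$ is a nonnegative supermartingale with $M_0=2p$. For a relevant $x_i$, Proposition \ref{prop:key} gives
\begin{equation}\label{offspring}
\nu_i\ge\frac{N\,m_i\bar h(x_i)}{\Lambda^CM_k}.
\end{equation}

Given $\mathcal H_k$, the particles contribute independently to $M^\circ_{k+1}$, and the irrelevant ones contribute nothing. A copy of particle $i$ contributes $(m_i/\nu_i)V$, where $0\le V\le h(Z(1\wedge\tau))$ and $Z(0)=x_i$. By Lemma \ref{lem:basic}(iii) and (S1), $\EE V^2\le C\bar h(x_i)^2$. The number of copies has mean $\nu_i$ and variance at most $\nu_i$. With \eqref{offspring}, we get
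\[
\operatorname{Var}(M^\circ_{k+1}\mid\mathcal H_k)\le C\sum_{i\text{ relevant}}\frac{m_i^2\bar h(x_i)^2}{\nu_i}\le\frac{C\Lambda^C}N\,M_k^2 .
\]

Stop $M^\circ$ at the first $k$ with $M_k>200p$. By the maximal inequality, this happens with probability at most $1/100$. The stopped martingale has variance at most $CT\Lambda^Cp^2/N$ at time $T$, and $M_T^\circ=s^\circ$. Apply Chebyshev's inequality to it, and Markov's inequality to \eqref{lost}. For $C_1$ large we obtain
\[
\PP(|s_n/p-1|>\varepsilon/4)\le1/16 .
\]

\emph{The median.} Let $q$ be the number of runs. If each run has a property with probability at most $a$, then at least half of them have it with probability at most $(4a)^{q/2}$. Also $\PP(s_n>tp)\le1/t$. Hence
\[
\PP(|\hat p_n/p-1|>\varepsilon/4)\le2^{-q},\qquad\PP(\hat p_n>tp)\le(4/t)^{q/2}\quad\text{for }t\ge16 .
\]
Integrating gives $\EE(\hat p_n/p-1)^2\le\varepsilon^2/16+C2^{-q}\le\varepsilon^2/4$ for $C_1$ large.

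For our choice of $\Delta$, Theorem \ref{th:bias} gives $|p/p_n-1|\le C\varepsilon/\sqrt{\log n}\le\varepsilon/4$. The relative root mean square error of $\hat p_n$ is therefore at most $\frac54\cdot\frac\varepsilon2+\frac\varepsilon4<\varepsilon$. \qed

\end{document}
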